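# Leader-Follower Network Aggregative Games beyond Unit Coupling: Locally Identical Networks with Opposite Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a network aggregative game can be brought near equilibrium in a number of iterations that does not grow with the number $N$ of followers. Let $\lambda$ be the Lipschitz constant of a follower's best response in the aggregate of its neighbors, and measure accuracy by the average distance to best response. For every $\lambda>1$ we construct two linear-quadratic games on bounded-degree graphs in which each follower sees the same neighborhood up to distance $\Omega(\log N)$. Yet the leader's aggregate is at most $-0.9$ at every approximate equilibrium of one game and at least $0.9$ at every approximate equilibrium of the other, for an accuracy depending only on $\lambda$.

This gives a lower bound for all distributed algorithms with two-way links of unlimited capacity, provided that followers initially know only their own costs and links. With reliable links and a fixed decision of the leader, a small accuracy $\epsilon$ takes $\Theta(\log(1/\epsilon))$ iterations for $0<\lambda<1$, $\Theta(1/\epsilon)$ for $\lambda=1$, and $\Theta(\epsilon^{-1}\log N)$ for $\lambda>1$. These orders hold even if a fully informed leader broadcasts $B$ bits, as long as $(B+1)/\epsilon\le N^{1-\xi}$ for a fixed $\xi>0$. For $\lambda\le1$, a bound independent of $N$ also holds with a strategic leader, random links and random activeness.

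## I. Introduction

In a network aggregative game (NAG), the cost of each agent depends on a weighted average of its neighbors' strategies. The model is meant for large populations, where an equilibrium should be reached through local exchanges and, at most, a light coordinating signal.

Known convergence results restrict the interaction among the agents. This is so for best response and proximal dynamics [2]–[4] and for asynchronous schemes [5], [6]. Shokri and Kebriaei [1] add a leader who observes an aggregate of the followers and broadcasts a decision. They prove convergence of a sub-gradient method under random communication and activeness, assuming that strong convexity dominates the coupling, and they ask for weaker conditions. Behind this lies a question about the architecture itself. How much coupling can *any* algorithm tolerate if its running time is to be independent of the population?

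A related question arises in limit theories of large games, such as graphon games [7] and sparse limits [8]. Do the local statistics of a sparse network determine at least one approximate equilibrium?

Existing lower bounds do not answer these questions. The closest work is that of Hirvonen *et al.* [9], who transfer lower bounds from distributed computing to exact pure equilibria of graphical games. The hardness results of [10] require every player to be nearly optimal, and the communication bounds of [11] concern games with large payoff tables. For a large population it is natural to let a small fraction of the agents be far from optimal. Babichenko, Papadimitriou and Rubinstein [12] conjectured that this relaxed problem is PPAD-hard on bounded-degree networks. We know of no earlier unconditional lower bound, growing with $N$, on the number of two-way communication rounds that it needs.

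Two obstacles stand in the way of such a bound. On a ring or a grid one can ignore a small fraction of the links and solve the remaining pieces separately, however strong the coupling. The usual comparison of a graph with one of its covers also fails, because equilibria lift to covers. One needs locally identical networks whose sets of approximate equilibrium outcomes are disjoint.

The contributions are as follows, with $\lambda$ as in the abstract.

- For every $\lambda>1$ we construct such a pair among scalar linear-quadratic games with bounded degree and asymmetric weights (Theorem 1).
- When the followers do not know the global graph, we deduce that a small constant accuracy needs $\Omega(\log(N/(B+1)))$ iterations if the leader broadcasts $B$ bits (Theorem 2). A bounded number of iterations therefore requires $\Omega(N)$ bits.
- We find the order of the optimal number of iterations for every $\lambda>0$, in the setting and parameter range stated in the abstract (Theorem 3). For $\lambda\le1$ we also give a population-independent bound under the random links and activeness of [1] (Proposition 2).

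The upper bounds use standard tools, and the construction for $\lambda>1$ is the main result. It draws on three earlier ideas. Simon and Tomkowicz [13] used non-invertible shifts to build a Bayesian game on an infinite state space without measurable approximate equilibria. Comparing two copies of a recursion is the method of Aldous and Bandyopadhyay [14]. Kun and Thom [15] used Kazhdan's property (T) to separate finite graphs from their infinite limits.

Section II gives the model and Section III the class of algorithms. Section IV contains the main results, Section V applies them to finite games, and Section VI concludes.

## Notation and Preliminaries

Let $\mathrm{sat}(q)=\max\{-1,\min\{1,q\}\}$. For a real function $f$ on a finite set, $\langle f\rangle$ is its mean, $\|f\|_1=\langle|f|\rangle$ and $\|f\|_2=\langle f^2\rangle^{1/2}$. We write $\mathbb Z_q$ for the integers modulo $q$. The group of affine maps $z\mapsto Rz+e$, with $R\in SL_3(\mathbb Z)$ and $e\in\mathbb Z^3$, is denoted by $\Gamma$. It acts transitively on every $\mathbb Z_q^3$.

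## II. System Model

The followers $\mathcal N=\{1,\dots,N\}$ are the vertices of an undirected graph, and $\mathcal N_n$ is the set of neighbors of $n$. Follower $n$ chooses $x_n\in\mathcal X_n\subset\mathbb R^{M^F}$, and the leader chooses $y\in\mathcal Y\subset\mathbb R^{M^L}$. These sets are non-empty, compact and convex, and are scaled to have diameter at most $2$. The costs are $J_n^F(x_n,\sigma_n,y)$ and $J^L(y,\sigma_0)$, where

$$
\sigma_n(x)=\sum_{m\in\mathcal N_n}w_{nm}x_m,\qquad \sigma_0(x)=\sum_{n\in\mathcal N}w_{0n}x_n .
$$

The weights are non-negative, with $\sum_m w_{nm}\le1$ and $\sum_n w_{0n}=1$. They need not be symmetric.

**Assumption 1.** Each cost is continuous and strongly convex in its owner's strategy. The best responses $b_n$ and $b_0$ satisfy

$$
\begin{aligned}
\|b_n(\sigma,y)-b_n(\sigma',y')\|&\le\lambda\|\sigma-\sigma'\|+\Lambda\|y-y'\|,\\
\|b_0(\sigma)-b_0(\sigma')\|&\le\Lambda\|\sigma-\sigma'\|.
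\end{aligned}
$$

In the notation of [1] one may take $\lambda=L/\min_nC_n$. The convergence condition of [1] implies $\lambda<1/2$.

**Definition 1.** The residuals of a profile $(x,y)$ are $r_n=\|x_n-b_n(\sigma_n(x),y)\|$ and $r_0=\|y-b_0(\sigma_0(x))\|$. The profile is an *$\epsilon$-equilibrium* if $\frac1N\sum_{n\in\mathcal N}r_n\le\epsilon$ and $r_0\le\epsilon$.

All our lower bounds use the following games of strategic substitutes, with every strategy set equal to $[-1,1]$ and $|\theta_n|\le1+\lambda$:

$$
J_n^F=\tfrac12x_n^2+(\lambda\sigma_n-\theta_n)x_n,\qquad J^L=\tfrac12(y-\sigma_0)^2. \tag{1}
$$

Here $b_n=\mathrm{sat}(\theta_n-\lambda\sigma_n)$.

## III. Leader-Follower Protocols

### A. Communication and Information Structure

*1) Reliable links.* Every link carries arbitrary messages in both directions at every iteration. The links of [1] are directed, so this convention only strengthens the lower bounds. All agents know $N$, $\lambda$ and $\epsilon$.

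The *$K$-view* of follower $n$ consists of the followers within distance $K$ of $n$, with their names, costs, leader weights and incident links. A link comes with its two weights and the names of its endpoints. This is all that $n$ can learn from the other followers in $K$ iterations, as in the LOCAL model [16]. Two views are *isomorphic* if they agree up to names.

**Definition 2.** In a *$(K,B)$-protocol*, all agents share a random seed. The leader sees the seed and the entire game, broadcasts one of $2^B$ messages, and chooses $y$. Each follower chooses its strategy as a function of the seed, the message and its $K$-view.

There is no limit on memory or computation. A leader that interacts with the followers over time is covered if it has at most $2^B$ possible broadcast transcripts, because a fully informed leader can compute the transcript in advance.

*2) Stochastic links and activeness.* As in [1], follower $n$ stores the last value $\tilde x_{nm}\in\mathcal X_m$ received from $m$. At each iteration, conditionally on the past, each link of positive weight delivers with probability at least $\gamma>0$. Each follower is active with conditional probability at least $\delta>0$. These events may be dependent. Reliable links with all followers active are a special case.

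### B. Decision Making

For $\lambda\le1$ we use the following procedure. Its parameters are a damping factor $\mu\in(0,1)$, reference points $\bar x_n\in\mathcal X_n$, a finite set $\mathcal Y_*\subset\mathcal Y$ and a phase length $K_0$.

> **Algorithm 1.** A *phase at $y$* lasts $K_0$ iterations. At each of them, every active follower sets
> $$x_n\leftarrow(1-\mu)\,b_n\Big(\sum_m w_{nm}\tilde x_{nm},\,y\Big)+\mu\bar x_n .$$
>
> 1. For each $y\in\mathcal Y_*$ in a fixed order, run a phase at $y$. At its end the leader wakes, reads $\sigma_0$ and records $\|y-b_0(\sigma_0)\|$.
> 2. The leader adopts and broadcasts a point $\hat y$ with the smallest record.
> 3. Run a final phase at $\hat y$.

## IV. Convergence Analysis

We first build two locally identical graphs, together with a system of local equations that tells them apart. We then turn the equations into games. Two known facts are needed.

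**Lemma 1** (property (T) of $\Gamma$, [17, Ch. 1]). For every $\eta>0$ there is a finite list $\phi_1,\dots,\phi_d\in\Gamma$ such that, for every transitive action of $\Gamma$ on a finite set and every real function $f$ on that set,

$$
\Big\|\frac1d\sum_i f\circ\phi_i-\langle f\rangle\Big\|_2\le\eta\|f\|_2 .
$$

The list comes from a high power of the lazy random walk on a finite symmetric Kazhdan set. Repeating the list makes $d$ as large as desired.

**Lemma 2** (Azuma's inequality for permutations, see [18]). Let $Z$ be a function of independent uniform permutations of sets of total size $s$. Suppose that composing one permutation with a transposition changes $Z$ by at most $c$. Then $\mathbf P\{|Z-\mathbf EZ|>q\}\le2\exp(-q^2/(2sc^2))$ for $q>0$.

The construction rests on a functional equation with no approximate solution that depends on finitely many digits. Put $\tau=1/4000$ and $A=\pi/\tau$.

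**Lemma 3.** There is an integer $p\ge2$ with the following property. To each digit $a\in\Sigma=\{0,\dots,p-1\}^3$ one can assign $g_a\in\Gamma$ and $h_a:[-1,1]^2\to[-1,1]$, $A$-Lipschitz in each argument, so that

$$
\mathbf E\,\big|f(a+pz)-h_a\big(f(z),f(g_az)\big)\big|\ge\tau/100 \tag{2}
$$

for every $t\ge1$ and every $f:\mathbb Z_{p^t}^3\to[-1,1]$. Here $a\in\Sigma$ and $z\in\mathbb Z^3_{p^t}$ are independent and uniform.

*Proof:* See Appendix A. ∎

Fix the absolute constants

$$
\vartheta=\frac{\tau}{200(1+2A)},\qquad \eta=\frac{\vartheta}{300},
$$

and a list $\phi_1,\dots,\phi_d$ from Lemma 1 for this $\eta$, with $d\ge384/\eta^2$.

Let $V$ be the set of pairs $(u,s)$ with $u,s\in\mathbb Z^3_{p^{t+1}}$. We call $u$ the *address*. Write $u=a+pz$ and $s=z'+p^ta'$, with $a,a'\in\Sigma$ and $z,z'\in\{0,\dots,p^t-1\}^3$. The lowest digit $a$ is the *label*. Define permutations of $V$ by

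$$
\begin{aligned}
\beta_1(u,s)&=(z+p^ta',\;a+pz'), & \alpha_i(u,s)&=(u,\phi_is),\\
\beta_2(u,s)&=(g_a(z+p^ta'),\;a+pz'), & \chi_{ij}(u,s)&=(\phi_iu,\phi_js),
\end{aligned}
$$

for $1\le i,j\le d$. The map $\beta_2$ is invertible because $a$ can be read from the second component of its image.

There is one more permutation, $\zeta$, and it has two versions. In version $-$ it is the identity. In version $+$ it exchanges the highest digits of $u$ and $s$.

A *lift of order $M$* extends each of these permutations to $V\times\{1,\dots,M\}$, by choosing a permutation of $\{1,\dots,M\}$ for each point of $V$. We keep the same symbols for the extensions. The elements of $V\times\{1,\dots,M\}$ are called *cells*. They inherit addresses and labels, and their number is $\nu=|V|M$.

Joining each cell to its images gives the *cell graph*, a multigraph of degree $\Delta=2(d^2+d+3)$. Its edges are oriented and marked by their permutations, but distances and cycles ignore orientation. For a function $f$ on cells, $\mathcal Cf$ denotes its mean over the cells with the same address.

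**Lemma 4.** There is a constant $Q_0$ such that, for $t\ge2$ and $M\ge Q_0^t$, both versions have lifts of order $M$ with the following properties.

(a) For every cell, its balls of radius $t-1$ in the two cell graphs are isomorphic as rooted trees with labels, marks and orientations.

(b) In each lift, every function $f$ on cells with values in $[-1,1]$ satisfies

$$
\Big\|\frac1d\sum_if\circ\alpha_i-\mathcal Cf\Big\|_1\le2\eta,\qquad
\Big\|\frac1{d^2}\sum_{i,j}f\circ\chi_{ij}-\langle f\rangle\Big\|_1\le3\eta .
$$

*Proof:* See Appendix B. ∎

Give each cell $v$ four *registers* $H_v,X_v,E_v,O_v\in[-1,1]$, and consider the equations

$$
\begin{aligned}
H_v&=h_{a(v)}(X_{\beta_1v},X_{\beta_2v}), & X_v&=\frac1d\sum_iH_{\alpha_iv},\\
E_v&=\tfrac12|X_v-X_{\zeta v}|, & O_v&=\mathrm{sat}\Big(\frac4{\vartheta d^2}\sum_{i,j}E_{\chi_{ij}v}-1\Big).
\end{aligned} \tag{3}
$$

The *defect* of a cell is the sum of the absolute errors in its four equations.

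The equation for $X$ makes it nearly a function of the address. The equation for $H$ then forces this function to depend on the highest digit, since otherwise Lemma 3 would be violated. No small ball reveals that digit. The equations for $E$ and $O$ report whether $\zeta$ changes it.

**Lemma 5.** In the lifts of Lemma 4, every assignment of the registers with mean defect at most $\eta$ has $\langle O\rangle\le-0.9$ in version $-$ and $\langle O\rangle\ge0.9$ in version $+$.

*Proof:* See Appendix C. ∎

To realize (3) as a game, fix $\lambda>1$. A *unit* with bias $c_0\in[-1,1]$ and coefficients $c_1,c_2,\ldots\ge0$, where $\sum_{i\ge1}c_i<\lambda$, is a pair of followers of the form (1).

- The first follower puts weights $c_i/\lambda$ on input followers, whose strategies we denote by $q_i$. It puts the remaining weight $w$ on the second follower and has $\theta=c_0+\lambda w$.
- The second follower puts weight one on the first and has $\theta=1+\lambda$, so its best response is always $1$.

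The output of the unit is the strategy of its first follower. If the two followers have residuals $r$ and $r'$, then

$$
\Big|\text{output}-\mathrm{sat}\Big(c_0-\sum_{i\ge1}c_iq_i\Big)\Big|\le r+\lambda r'. \tag{4}
$$

A *circuit* is a finite acyclic arrangement of units.

**Lemma 6.** For $\lambda>1$, every continuous function $[-1,1]^j\to[-1,1]$ is a uniform limit of functions computed by circuits with zero residuals.

*Proof:* See Appendix D. ∎

We can now state the main result.

**Theorem 1.** For every $\lambda>1$ there are constants $\epsilon_0>0$, $D$ and $Q>1$ with the following property. Let $0<\epsilon\le\epsilon_0$, let $t\ge7$ be an integer, let $N\ge Q^t/\epsilon$, and put

$$
K=t\lfloor\epsilon_0/\epsilon\rfloor .
$$

There are two games $\mathcal G^-$ and $\mathcal G^+$ of the form (1) on the same $N$ followers such that:

1. both graphs have degree at most $D$, every link has positive weight in both directions, and $\sum_mw_{nm}=1$ for all $n$;
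2. every follower has isomorphic $K$-views in the two games;
3. every $\epsilon$-equilibrium of $\mathcal G^-$ has $\sigma_0\le-0.9$, and every $\epsilon$-equilibrium of $\mathcal G^+$ has $\sigma_0\ge0.9$.

*Proof:* For each label, use Lemma 6 to choose four circuits that approximate the right-hand sides of (3) within $\eta/16$. Every cell receives a copy of the circuits for its label, which we call its *core*. The four outputs are its registers. Pad the cores with idle units so that all have the same size.

Let $\ell\ge1$ be an integer, fixed below. Each argument in (3) that belongs to an adjacent cell is brought to the core through a *wire* of $2\ell$ units, each computing $q\mapsto-q$. A wire belongs to the cell that reads it. All cells then have the same number $S\le C_1\ell$ of followers. The constant $C_1\ge1$ and the maximal degree depend only on $\lambda$.

By (4), errors add along a wire without amplification. The circuits are fixed, so they amplify errors by a bounded factor. Hence there is $C_2\ge1$, depending only on $\lambda$, such that every profile satisfies

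$$
\text{defect of }v\le\frac\eta4+C_2\sum_{n\text{ in cell }v}r_n. \tag{5}
$$

Set

$$
\epsilon_0=\frac{\eta}{16C_1C_2},\qquad \ell=\lfloor\epsilon_0/\epsilon\rfloor,\qquad M=\Big\lfloor\frac{N-2}{S|V|}\Big\rfloor .
$$

We have $S\le1/(16\epsilon)$ and $|V|=p^{6t+6}$, so a large enough $Q$ ensures $M\ge\max\{3,Q_0^t\}$. It follows that

$$
\nu\ge\frac N{2C_1\ell}\ge\epsilon N. \tag{6}
$$

Build the two games on the lifts of Lemma 4. The remaining followers, of which there are at least two, form a separate path with uniform weights and $\theta=0$. The leader puts weight $1/\nu$ on each register $O_v$, so that $\sigma_0=\langle O\rangle$.

Finally, mix each follower's weights with the uniform distribution on its neighbors, giving the latter the proportion $\epsilon/(2\lambda)$. This establishes item 1 and changes each residual by at most $\epsilon$.

For item 2, note that passing from one core to another takes more than $2\ell$ steps. So all followers within distance $K+1$ of a follower in cell $v$ lie in cells whose distance from $v$ is at most

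$$
2+\frac{K+1}{2\ell}\le2+\frac{t+1}2\le t-1. \tag{7}
$$

The costs and weights of a cell's followers are determined by its label. Lemma 4(a) therefore gives isomorphic views. The separate path is the same in both games.

For item 3, take an $\epsilon$-equilibrium. Its residuals for the weights before mixing sum to at most $2\epsilon N$. By (5) and (6),

$$
\text{mean defect}\le\frac\eta4+\frac{2C_2\epsilon N}{\nu}\le\frac\eta4+4C_1C_2\epsilon\ell\le\frac\eta2. \tag{8}
$$

Lemma 5 completes the proof. ∎

Take $\epsilon=\epsilon_0$ and let $t\to\infty$. The two sequences of games eventually have the same local statistics at every fixed radius. By (6), $\sigma_0$ is an average over at least a fraction $\epsilon_0$ of the population. Thus no prediction based on the local limit alone can approximate an equilibrium aggregate for both sequences, whichever equilibrium it selects.

A fully informed leader could tell the followers which game they are in. The next theorem shows that even a long message does not help.

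**Theorem 2.** The constant $Q$ can be chosen so that the following also holds in the setting of Theorem 1. Suppose that

$$
N\ge(B+1)Q^t/\epsilon .
$$

Then, for every $(K,B)$-protocol and each of the games $\mathcal G^\pm$, there is a naming of the followers for which the protocol returns an $\epsilon$-equilibrium with probability less than $0.01$.

*Proof:* Number the cells by a uniformly random permutation, the same in both games. The $j$th follower of the cell numbered $i$ receives the name $(i-1)S+j$. The remaining names are fixed.

Fix the seed. For each of the $2^B$ messages, apply the followers' rule with that message to both games, whether or not the leader would send it. Consider two statistics of the result: the mean defect and $\langle O\rangle$.

The contribution of cell $v$ depends on the views of the registers in $v$ and in its adjacent cells. Registers lie in cores, so these views involve only cells within the distance (7) of $v$. The contribution is therefore a function of the numbered ball of radius $t-1$ around $v$. By Lemma 4(a), this numbered ball has the same law in both games. So each statistic has the same expectation in both games.

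Exchanging two numbers affects at most $2\Delta^t$ contributions, each by at most $8$. By Lemma 2, a statistic deviates from its expectation by more than $\eta/4$ with probability at most

$$
2\exp\Big(-\frac{\eta^2\nu}{2^{13}\Delta^{2t}}\Big)\le2e^{-10(B+1)} .
$$

The inequality holds for large $Q$, because (6) gives $\nu\ge(B+1)Q^t$. A union bound over messages, statistics and games shows that no such deviation occurs with probability at least $1-8e^{-10}>0.99$.

On this event, suppose that some message yields an $\epsilon$-equilibrium of one game. By (8), its mean defect is at most $\eta/2$. The same message then gives mean defect at most $\eta$ in the other game, and the two values of $\langle O\rangle$ differ by at most $\eta/2$. This contradicts Lemma 5.

Averaging over the seed, the success probability under a random naming is less than $0.01$. Hence the same holds for some fixed naming. ∎

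To compare this bound with what can be achieved, consider the games whose followers' costs do not depend on $y$. This is the game that the followers play once the leader's decision is fixed. Let $K^*(N,\lambda,\epsilon,B)$ be the least $K$ for which some $(K,B)$-protocol returns an $\epsilon$-equilibrium, with probability at least $2/3$, on every such game satisfying Assumption 1.

**Theorem 3.** Fix $\lambda>0$ and $\xi\in(0,1)$. For all sufficiently small $\epsilon$, all sufficiently large $N$, and all integers $B\ge0$ with $(B+1)/\epsilon\le N^{1-\xi}$,

$$
K^*(N,\lambda,\epsilon,B)=
\begin{cases}
\Theta(\log(1/\epsilon)), & \lambda<1,\\
\Theta(1/\epsilon), & \lambda=1,\\
\Theta(\epsilon^{-1}\log N), & \lambda>1 .
\end{cases}
$$

The constants depend only on $\lambda$ and $\xi$. The upper bounds hold with $B=0$.

*Proof:* In the upper bounds the leader plays its best response to the final aggregate. The map $T(x)=(b_n(\sigma_n(x)))_n$ is $\lambda$-Lipschitz for the norm $\max_n\|x_n\|$, and evaluating it takes one iteration.

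*Upper bound for $\lambda<1$.* After $K$ applications of $T$, every residual is at most $2\lambda^K$.

*Upper bound for $\lambda=1$.* Use the Halpern iteration $x^k=\frac2{k+2}x^0+\frac k{k+2}T(x^{k-1})$, as in [19]. The increments $D_k=\|x^k-x^{k-1}\|$ satisfy $D_1\le2/3$ and

$$
D_{k+1}\le\frac{k+1}{k+3}D_k+\frac4{(k+2)(k+3)} .
$$

By induction $D_k\le4/(k+2)$. Hence $\|x^k-T(x^k)\|\le D_{k+1}+4/(k+3)\le8/(k+3)$.

*Upper bound for $\lambda>1$.* We use the random partition of Miller, Peng and Xu [20]. Each follower $m$ draws an independent exponential variable $Z_m$ of rate $\rho=\epsilon/(20\lambda)$. Follower $n$ joins the cluster of the follower $m$ that maximizes $Z_m-\mathrm{dist}(n,m)$. If $n$ is separated from a neighbor, the two largest of these values differ by at most $2$. By memorylessness this has probability at most $2\rho$.

With probability at least $0.9$, all $Z_m$ are at most $R=\lceil\rho^{-1}\ln(10N)\rceil$. Every follower then learns its whole cluster in $O(R)$ iterations. Freeze each follower outside the cluster at a reference point of its strategy set. The resulting game has an equilibrium by Brouwer's theorem, and all members select one by the same rule.

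The residual of $n$ is at most $2\lambda$ times the weight that $n$ puts outside its cluster. This bound has expectation at most $4\lambda\rho=\epsilon/5$. By Markov's inequality, the protocol succeeds with probability at least $0.7$.

*Lower bound for $\lambda>1$.* Apply Theorem 2 with $t=\lfloor\xi\log_QN\rfloor$.

*Lower bound for $\lambda\le1$.* Suppose that $\epsilon<\lambda^{K+1}/(8(K+2))$. Form $J=\lfloor N/(K+2)\rfloor\ge8(B+1)$ disjoint paths of $K+2$ followers of the form (1), and leave the other followers isolated. The head of each path has zero weights and an independent uniform sign $\theta$. Every other member has $\theta=0$ and puts weight one on its predecessor.

Fix the seed and the message. The last follower of a path sees no sign. So, independently across paths and with probability at least $1/2$, its strategy is at distance at least $\lambda^{K+1}$ from $(-\lambda)^{K+1}\theta$. The residuals on such a path sum to at least $\lambda^{K+1}$.

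By Hoeffding's inequality, at least $J/4$ paths are of this kind for every message, except with probability $2^Be^{-J/8}\le1/e$. The average residual is then at least $\lambda^{K+1}/(8(K+2))>\epsilon$. A successful protocol must therefore have $\lambda^{K+1}\le8\epsilon(K+2)$, which gives both remaining bounds. ∎

The threshold in Theorem 1 is also sharp. Suppose that $\lambda\le1$ and that two games of the form (1) have isomorphic views of radius $\lceil8/\epsilon\rceil$. The Halpern iteration started at zero then gives the same profile in both, and this profile is an $\epsilon$-equilibrium of both.

The bound on $B$ cannot be dropped, since the leader could otherwise announce an entire equilibrium. For deterministic algorithms that do not use names, however, exact real-valued broadcasts do not help either.

**Proposition 1.** Consider a deterministic algorithm in which the state of a follower after $k$ iterations depends only on the isomorphism type of its $k$-view and on past broadcasts. At each iteration the leader receives the exact sum of arbitrary real vectors computed by the followers. It broadcasts an arbitrary function of the sums received so far. Within the $K$ iterations of Theorem 1, the algorithm cannot return an $\epsilon$-equilibrium of both $\mathcal G^-$ and $\mathcal G^+$.

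*Proof:* By item 2 of Theorem 1 and induction on $k$, the states, sums and broadcasts agree in the two games. So the outputs agree, and item 3 applies. ∎

This covers the algorithm of [1] when links are reliable, all followers are active, and they share initial values and step sizes. We now return to the stochastic model with a strategic leader.

**Proposition 2.** Let Assumption 1 hold with $\lambda\le1$ and any $\Lambda$, and let links and activeness be stochastic. For every $\epsilon\in(0,1)$, the parameters of Algorithm 1 can be chosen so that every agent, including the leader, ends with expected residual at most $\epsilon$. The number of iterations and $|\mathcal Y_*|$ are bounded in terms of $\epsilon,\gamma,\delta,\Lambda$ and $M^L$ alone.

*Proof:* Put $\mu=\epsilon/4$. For fixed $y$, the damped best response map is a $(1-\mu)$-contraction in the maximum norm. Its fixed point $x^*(y)$ is $(\Lambda/\mu)$-Lipschitz in $y$, and there each follower has residual at most $2\mu$.

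Consider one phase, conditionally on its past. Let $U_n(k)$ be the largest value of $\|x_n-x_n^*(y)\|$ from iteration $k$ to the end of the phase. If the link from $m$ delivers during $[k,k+j)$, all values of $\tilde x_{nm}$ from time $k+j$ on are within $U_m(k)$ of $x_m^*(y)$. If $n$ is active during $[k+j,k+2j)$, all values of $x_n$ from time $k+2j$ on were computed at time $k+j$ or later. Therefore

$$
\max_n\mathbf EU_n(k+2j)\le(1-\mu)\max_n\mathbf EU_n(k)+2(1-\gamma)^j+2(1-\delta)^j .
$$

So for any $\iota>0$, a phase length depending only on $\iota,\mu,\gamma,\delta$ gives $\mathbf E\|x_n-x_n^*(y)\|\le\iota$ for all $n$ at the end of the phase.

The function $\psi(y)=\|y-b_0(\sigma_0(x^*(y)))\|$ is $(1+\Lambda^2/\mu)$-Lipschitz, and it has a zero by Brouwer's theorem. Choose $\mathcal Y_*$ to be a smallest net of mesh $\mu/(1+\Lambda^2/\mu)$, so that $\min_{\mathcal Y_*}\psi\le\mu$.

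Each record differs from $\psi(y)$ by at most $\Lambda\iota$ in expectation. Hence $\mathbf E\psi(\hat y)\le\mu+2|\mathcal Y_*|\Lambda\iota$. After the final phase,

$$
\mathbf Er_0\le\mu+(2|\mathcal Y_*|+1)\Lambda\iota,\qquad \mathbf Er_n\le2\mu+2\iota .
$$

A small enough $\iota$ completes the proof. ∎

## V. Application to Finite Games

In a polymatrix game, each player's payoff is a sum of two-player payoffs with its neighbors. A player's regret is its largest gain from a unilateral deviation. The following result is an unconditional counterpart, for communication rounds, of the conjecture of [12]. It makes no claim about computational hardness.

**Proposition 3.** Consider two-action polymatrix games with $2N$ players, with degrees and payoffs bounded by suitable absolute constants. Players initially know only their own payoffs and links. There is an absolute $\epsilon_1>0$ such that, for large $N$ and $N^{-1/2}\le\epsilon\le\epsilon_1$, finding a mixed profile of average regret at most $\epsilon$ with probability $2/3$ needs $\Omega(\epsilon^{-1}\log N)$ rounds of two-way communication between neighbors.

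*Proof:* Take a game of Theorem 2 with $\lambda=2$ and accuracy $2\epsilon$. Following the gadget method of [21], replace follower $n$ by two players with actions $\pm1$. Let $x_n$ and $\hat x_n$ be the means of their mixed strategies. Their expected payoffs are $x_n\hat x_n$ and $\hat x_n(\theta_n-2\sigma_n-x_n)$, respectively.

Suppose that $b_n=x_n+r_n$ with $r_n>0$. The opposite sign is symmetric. Then $\theta_n-2\sigma_n-x_n\ge r_n$ and $1-x_n\ge r_n$. The two regrets are at least $\max\{\hat x_n,0\}r_n$ and $(1-\hat x_n)r_n$, so their sum is at least $r_n$.

Average regret $\epsilon$ thus gives average residual at most $2\epsilon$. Each follower can simulate its two players, so Theorem 2 applies with $B=0$ and $t=\lfloor\frac12\log_QN\rfloor$. ∎

## VI. Conclusion

Unit coupling is the exact limit of population-independent equilibrium seeking with local communication and a bounded broadcast. Up to that limit, such algorithms exist even with random links, random activeness and a strongly coupled leader. Beyond it, local information need not determine any approximate equilibrium, and the followers' game takes $\Theta(\epsilon^{-1}\log N)$ iterations in the range of Theorem 3.

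These are worst-case results. The constant $\epsilon_0$ is very small and the degree bound is very large. The upper bound for $\lambda>1$ counts communication only, and its local computations may be expensive. We do not know whether the lower bound persists for scalar games with symmetric weights, or when all followers know the graph and only the costs are private.

## Appendix

### A. Proof of Lemma 3

*Step 1: a random function that separates points.* For $\omega$ uniform in $[-1,1]^3$ and $q\in[-1,1]^2$, put

$$
h(q;\omega)=\cos\big(\pi\omega_0+A\omega_1q_1+A\omega_2q_2\big).
$$

We claim that $|h(q;\omega)-h(q';\omega')|\ge5\tau$ with probability at least $0.9$ in each of two cases:

- (i) $\omega$ and $\omega'$ are independent, and $q,q'$ are arbitrary;
- (ii) $\omega'=\omega$, and $|q_i-q_i'|\ge\tau$ for some $i$.

The difference equals $2|\sin Y|\,|\sin Y'|$, where $Y$ and $Y'$ are the half-sum and half-difference of the two angles. Each of $Y,Y'$ is uniform on an interval of length at least $\pi$, once all but one suitable coordinate is fixed. That coordinate is $\omega_i$ for $Y'$ in case (ii), and $\omega_0$ otherwise.

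In one period of length $\pi$, the set where $|\sin|<1/40$ has length at most $\pi/40$. So each sine is below $1/40$ in absolute value with probability at most $1/20$. Since $2/40^2=5\tau$, the claim follows.

Divide $[-1,1]^3$ into equal cubes, so small that rounding $\omega$ to a cube's center changes $h$ by at most $\tau$. With $\omega$ uniform on the finite set $\Omega$ of centers, (i) and (ii) give separation at least $3\tau$ with probability at least $0.9$.

Take a list from Lemma 1 with error $0.1$, and let $p$ be its length times $|\Omega|$. The first coordinate of $a\in\Sigma$ then enumerates the pairs $(\omega_a,g_a)$ of a center and a list entry. For uniform $a$ these two are independent and uniform. Put $h_a=h(\cdot;\omega_a)$.

*Step 2: separation persists at every digit.* Suppose that (2) fails for some $t$ and $f$. Call $u=a+pz\in\mathbb Z^3_{p^{t+1}}$ *bad* if the absolute value in (2) exceeds $\tau$. By Markov's inequality, at most a fraction $0.01$ of the points are bad. Call a pair of points *separated* if their values under $f$ differ by at least $\tau$.

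Let $\Gamma$ act diagonally on pairs. For $e\in\mathbb Z^3$, the orbit of $(0,e)$ consists of all pairs $(z,z+Re)$ with $R\in SL_3(\mathbb Z)$. Let $P(e)$ be the fraction of separated pairs in this orbit modulo $p^t$. The fraction is the same modulo $p^{t+1}$, because reduction is an equivariant map between orbits and so has fibers of equal size.

Take two independent uniform points of $\mathbb Z^3_{p^{t+1}}$. Conditionally on their parts $z$ and their list entries, their centers are independent and uniform. By (i), and after discarding bad points, they are separated with probability at least $0.9-0.02$. The set of all pairs is a disjoint union of orbits, so $P(e)\ge1/2$ for some $e$.

We next show that $P(e)\ge1/2$ implies $P(pe)\ge1/2$. Draw $(z,z')$ uniformly from the orbit of $(0,e)$ modulo $p^t$, and draw $a$ independently and uniformly. Then $(a+pz,a+pz')$ is uniform on the orbit of $(0,pe)$ modulo $p^{t+1}$.

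Apply Lemma 1 to the indicator of the non-separated pairs in the first orbit. The probability that neither $(z,z')$ nor $(g_az,g_az')$ is separated is at most $\frac14+0.1\cdot\frac12=0.3$. When one of them is separated, (ii) applies, because $\omega_a$ is independent of $(z,z',g_a)$. Discarding bad points gives

$$
P(pe)\ge0.7\cdot0.9-0.02>\tfrac12 .
$$

By induction $P(p^te)\ge1/2$. But $p^te\equiv0$ modulo $p^t$, so $P(p^te)=0$, a contradiction. ∎

### B. Proof of Lemma 4

Choose $Q_0$ so that $M\ge Q_0^t$ implies $M>24|V|\Delta^{2t}$ and $M\ge128\Delta^{2t}/\eta$. Treat each version separately. Start from a lift in which all the permutations of $\{1,\dots,M\}$ are independent and uniform.

*Step 1: averaging.* Let $\bar f$ be the mean of $f$ over the cells above each point of $V$. For functions $f,f'$ with values $\pm1$, the variable

$$
Z=\Big\langle f'\cdot\frac1d\sum_if\circ\alpha_i\Big\rangle
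$$

has as its expectation the same expression with $\bar f$ in place of $f$. Lemma 2 applies with $s=d\nu$ and $c=4/(d\nu)$. A deviation above $\eta/2$ has probability at most $2\exp(-\eta^2d\nu/128)\le2e^{-3\nu}$. The same bound holds for the family $\chi_{ij}$.

There are $4^\nu$ pairs $(f,f')$. So, with probability more than $3/4$,

$$
\Big\|\frac1d\sum_i(f-\bar f)\circ\alpha_i\Big\|_1\le\frac\eta2,\qquad
\Big\|\frac1{d^2}\sum_{i,j}(f-\bar f)\circ\chi_{ij}\Big\|_1\le\frac\eta2 \tag{9}
$$

for all $f$ with values $\pm1$. By convexity, (9) then holds for all $f$ with values in $[-1,1]$.

*Step 2: removing short cycles.* Call a cycle *short* if its length is at most $2t$, counting loops and parallel edges. From a given cell there are at most $2\Delta^{2t}$ sequences of at most $2t$ steps. Reveal the edges along one such sequence. It traces a cycle with probability at most $1/(M-2t)\le2/M$, since its last edge must be new and must end at the starting cell.

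The expected number of edges on short cycles is therefore at most $4|V|\Delta^{2t}$. By Markov's inequality, some lift satisfies (9) and has at most $16|V|\Delta^{2t}$ such edges.

We remove these cycles by switching edges, in the manner of Erdős and Sachs [22]. Let $v_1\to v_2$ lie on a short cycle. Of the $M$ edges above the same edge of $V$, at most $8\Delta^{2t}$ have an endpoint within distance $2t$ of $\{v_1,v_2\}$. So one of them, $v_1'\to v_2'$, is farther away and lies on no short cycle. Replace the two edges by $v_1\to v_2'$ and $v_1'\to v_2$. The result is again a lift.

By the distance condition, a new short cycle would have to use both new edges. It would then contain a path from $v_1'$ to $v_2'$ that closed a short cycle with $v_1'\to v_2'$ before the switch. This was excluded, so no short cycle is created.

After at most $16|V|\Delta^{2t}$ switches, no short cycle remains. Each switch changes the left-hand sides of (9) by at most $4/\nu$. The total change is at most $64\Delta^{2t}/M\le\eta/2$, so (9) now holds with $\eta$ in place of $\eta/2$.

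Apply Lemma 1 to $\bar f$, in the variable $s$ for the family $\alpha_i$, and successively in $s$ and $u$ for the family $\chi_{ij}$. This adds errors of at most $\eta$ and $2\eta$, and proves (b).

*Step 3: comparing the balls.* In both lifts, the ball of radius $t-1$ around a cell is a tree. Its vertices are indexed by the reduced words of length at most $t-1$ in the permutations and their inverses. It remains to compare labels, and these depend only on the projection to $V$.

Suppose that two points of $V$ are congruent modulo $p^j$ in both components, where $1\le j\le t$. Apply the same permutation or inverse to them, using version $-$ for one and version $+$ for the other. The images are congruent modulo $p^{j-1}$, for the following reasons.

- The maps $\alpha_i$, $\chi_{ij}$ and their inverses preserve congruences.
- Both versions of $\zeta$ are the identity modulo $p^t$.
- Modulo $p^t$, the map $\beta_2$ sends $(u,s)$ to $(g_a((u-a)/p),\,a+ps)$, where $a$ is the lowest digit of $u$. Its inverse sends $(u,s)$ to $(a+p\,g_a^{-1}u,\,(s-a)/p)$, where $a$ is the lowest digit of $s$. The two points have the same lowest digits.
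- The same formulas hold for $\beta_1$, with the identity in place of $g_a$.

Starting from one point, a word of length $j\le t-1$ thus leads in the two versions to points congruent modulo $p^{t-j}$. These points have the same label, which proves (a). ∎

### C. Proof of Lemma 5

Each equation in (3) holds with $\|\cdot\|_1$-error at most $\eta$. Let $F=\mathcal CH$, which is a function of the address. By Lemma 4(b),

$$
\|X-F\|_1\le3\eta. \tag{10}
$$

Let $f:\mathbb Z^3_{p^t}\to[-1,1]$ be the mean of $F$ over the highest digit. Regard $f$ also as a function on cells, and put $\kappa=\|F-f\|_1$. For an address $u=a+pz$, let $G(u)=h_a(f(z),f(g_az))$.

At a cell with this address, $f\circ\beta_1=f(z)$ and $f\circ\beta_2=f(g_az)$. Since $\beta_1$ and $\beta_2$ are permutations, (10) and the Lipschitz bound on $h_a$ give

$$
\|H-G\|_1\le\eta+2A(3\eta+\kappa).
$$

The operator $\mathcal C$ fixes $G$ and does not increase $\|\cdot\|_1$, so $\|F-G\|_1$ obeys the same bound. By Lemma 3,

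$$
\frac\tau{100}\le\|f-G\|_1\le(1+2A)\kappa+(1+6A)\eta .
$$

As $(1+6A)\eta\le\tau/200$, we obtain $\kappa\ge\vartheta$.

Put $\bar E=\frac12\|F-F\circ\zeta\|_1$. In version $-$, the map $\zeta$ preserves addresses, so $\bar E=0$. In version $+$, it replaces the highest digit of the address of a uniform cell by an independent uniform digit. Jensen's inequality then gives $\bar E\ge\kappa/2\ge\vartheta/2$. Thus $\mathrm{sat}(4\bar E/\vartheta-1)$ equals $-1$ in version $-$ and $1$ in version $+$.

The equation for $E$ and (10) give $|\langle E\rangle-\bar E|\le4\eta$. By Lemma 4(b), the function $d^{-2}\sum_{i,j}E\circ\chi_{ij}$ is within $7\eta$ of $\bar E$ in $\|\cdot\|_1$. Hence

$$
\big\|O-\mathrm{sat}(4\bar E/\vartheta-1)\big\|_1\le\eta+\frac{28\eta}\vartheta<0.1 ,
$$

which proves the lemma. ∎

### D. Proof of Lemma 6

First consider $\mathrm{sat}(c_0+\sum_ic_iq_i)$ with arbitrary real coefficients. Choose an integer $k\ge1$ with $\lambda^k\ge|c_0|+\sum_{i\ge1}|c_i|$. Since $\lambda>1$, a unit can compute $-q_i$. One further unit, reading $q_i$ or $-q_i$ according to the sign of $c_i$, computes $\lambda^{-k}(c_0+\sum_ic_iq_i)$ without saturating.

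Two successive units of the form $q\mapsto\mathrm{sat}(-\sqrt\lambda\,q)$ compute $\mathrm{sat}(\lambda q)$. So $2k$ of them produce $\mathrm{sat}(c_0+\sum_ic_iq_i)$ exactly.

Cybenko's theorem [23] states that linear combinations of a continuous sigmoidal function, composed with affine maps, are uniformly dense in the continuous functions on a cube. Apply it to $(1+\mathrm{sat})/2$. The target function is then uniformly approximated by an affine combination of functions of the kind just computed. Saturating this combination does not increase the error, and the saturated combination is computed by one more circuit of the same kind. ∎
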